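\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Error Floors and Tolerance Conditions for the Inexact Cyclic Block Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the worst case of the Inexact Cyclic Block Proximal Gradient (I-CBPG) method of Maia, Gutman and Hughes depends on its error tolerances. Consider $p$ blocks with unit smoothness constants, global smoothness constant $\kappa$, and level set radius $R$. For a small fixed tolerance $\delta$, the known bound on the limiting optimality gap has order $p\kappa R\sqrt{\delta}$. We show that the true order is $\kappa\ln(ep/\kappa)R\sqrt{2p\delta}$, with leading constant $1/\pi$ as $p/\kappa\to\infty$. We then show that shortening each inexact step by a closed-form factor lowers this floor to exactly $R\sqrt{2p\delta}$, which no choice of step length can improve. For both methods we find, up to universal constants, the worst-case gap after any number of cycles under any sequence of tolerances. This yields necessary and sufficient conditions for convergence and for each rate $\mathcal{O}(k^{-\alpha})$, $0<\alpha\le1$.
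\end{abstract}

\section{Introduction}

This paper concerns the effect of inexact computation on cyclic methods for the problem
\begin{equation}\label{eq:problem}
F^*:=\min\left\{F(x):=f(x)+\sum_{i=1}^p\Psi_i(x_i):\ x=(x_1,\ldots,x_p)\in\R^{n_1}\times\cdots\times\R^{n_p}=\R^n\right\}.
\end{equation}
Here $f$ is convex with a Lipschitz gradient, and the $\Psi_i$ are proper, closed and convex. A block proximal gradient method updates one block at a time by minimizing an upper model of $F$. In pre-conditioned versions of problems such as the LASSO, the model is minimized by an inner solver, which stops at some tolerance. One then needs to know what accuracy a given choice of tolerances guarantees.

With exact updates, the cyclic method has an $\mathcal{O}(1/k)$ rate by results of Beck and Tetruashvili \cite{BT13} and Shefi and Teboulle \cite{ST16}. For quadratic $f$, Sun and Hong \cite{SH15} used triangular truncation to replace a factor $p$ in this rate by a squared logarithm. Oswald \cite{Osw94} had shown that a logarithmic loss can occur for successive over-relaxation, and Sun and Ye \cite{SY21} proved that the cyclic order can be much slower than the random one. Inexact updates were analyzed by Schmidt, Le Roux and Bach \cite{SLB11} for a single block, by Tappenden, Richt\'arik and Gondzio \cite{TRG16} for randomly chosen blocks, and by Hua and Yamashita \cite{HY13} for $\ell_1$-regularized problems.

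The closest work is that of Maia, Gutman and Hughes \cite{MGH22}, who introduced the Inexact Cyclic Block Proximal Gradient (I-CBPG) method; see also \cite[Chapter 3]{Maia26}. To describe their results, let every block smoothness constant be $1$, let $\kappa\in[1,p]$ be the global smoothness constant, and let $R$ be the radius of the initial level set. For a small fixed tolerance $\delta$, their bound on the optimality gap decreases to an \emph{error floor} of order $p\kappa R\sqrt\delta$ \cite[Theorem 3.4]{MGH22}. For nonincreasing tolerances $\delta_k=\mathcal{O}(1/k^2)$, they obtain the rate $\mathcal{O}(1/k)$ \cite[Theorem 3.6]{MGH22}. We strengthen both theorems and prove matching lower bounds. We know of no earlier lower bound that shows how the cyclic order amplifies subproblem errors.

\subsection{Contributions and Outline}

The table gives the error floors for small $\delta$, in units of $R\sqrt{2p\delta}$.
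\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
I-CBPG, bound of \cite{MGH22} & $\mathcal{O}(\kappa\sqrt p)$\\ \hline
I-CBPG, true worst case & $\Theta(\kappa\ln(ep/\kappa))$, and $\sim\frac{\kappa}{\pi}\ln(p/\kappa)$ as $p/\kappa\to\infty$\\ \hline
Trimmed I-CBPG, true worst case & exactly $1$\\ \hline
\end{tabular}
\end{center}

\begin{itemize}
\item In Section \ref{sec:prox}, we describe \emph{trimming}, a closed-form shortening of an inexact proximal step. The trimmed step meets the original tolerance and satisfies the sufficient decrease inequality of an exact step.

\item In Section \ref{sec:upper}, we prove upper bounds for I-CBPG with and without trimming (Theorem \ref{thm:upper}). They hold for arbitrary block constants and arbitrary tolerance sequences. For nonincreasing tolerances that start small enough, we also remove the monotonic decrease assumption of \cite{MGH22}. The trimmed floor does not depend on $\kappa$, and it is smaller than the floor in \cite{MGH22} by a factor of order between $p^{1/2}$ and $p^{3/2}$. When $F(x^0)-F^*\le R^2$, it equals the threshold that arises for the randomized method in \cite{TRG16}.

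\item In Section \ref{sec:lower}, we prove the lower bounds. Theorem \ref{thm:floor} establishes the last two rows of the table. Theorem \ref{thm:all} gives the worst-case gap for every tolerance sequence and every horizon, up to universal constants. In particular, the order in which the tolerances are used affects only these constants. Among nonincreasing sequences, $\delta_k=\mathcal{O}(1/k^2)$ is necessary for the $\mathcal{O}(1/k)$ rate (Corollary \ref{cor:iff}).
\end{itemize}
Our claims concern the dependence on the tolerances. The tolerance-free terms in our bounds carry a logarithm of the kind found in \cite{Osw94,SH15}, and we derive those terms only because the inexact analysis needs them.

\section{The Inexact Proximal Map and Trimming}\label{sec:prox}

In \cite{MGH22}, block $i$ is measured in the norm $\ip{B_i\,\cdot}{\cdot}^{1/2}$ for a pre-conditioner $B_i\succ0$. The substitution $x_i\mapsto B_i^{1/2}x_i$ makes this norm Euclidean and preserves the values of all subproblems. We therefore use Euclidean norms throughout, with no loss of generality.

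Let $\Psi$ be proper, closed and convex, let $x\in\dom\Psi$, and fix a vector $g$ and a constant $L>0$. Define the model
\[
M(z):=\ip{g}{z-x}+\frac L2\|z-x\|^2+\Psi(z)-\Psi(x)
\]
and, for $\delta\ge0$, the inexact proximal map
\[
\Prox^L_\Psi(x,g,\delta):=\{z: M(z)\le\min M+L\delta\}.
\]
In the notation of \cite{MGH22}, this set is $\Prox^{I}_{\Psi/L}(x,g/L,\delta)$. We write $s\in\partial_\epsilon\Psi(z)$ if $\Psi(y)\ge\Psi(z)+\ip{s}{y-z}-\epsilon$ for all $y$. We will use the following known characterization, whose forward implication goes back to \cite{SLB11}.

\begin{theorem}[$\delta$-Second Prox {\cite[Theorem 2.2]{MGH22}}]\label{thm:prox}
We have $z\in\Prox^L_\Psi(x,g,\delta)$ if and only if there are $\delta'\in[0,\delta]$ and $v$ with $\|v\|^2\le2(\delta-\delta')$ such that $Lv-L(z-x)-g\in\partial_{L\delta'}\Psi(z)$.
\end{theorem}

An inexact step can overshoot the minimizer of $M$, and so it can move the iterate without decreasing the objective. Trimming prevents this. Given $z\in\Prox^L_\Psi(x,g,\delta)$, put
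\begin{equation}\label{eq:trim}
d:=z-x,\qquad c:=\ip gd+\Psi(z)-\Psi(x),\qquad t:=\min\left\{1,\max\left\{0,\frac{-c}{L\|d\|^2}\right\}\right\},
\end{equation}
with $t:=1$ if $d=0$. We call $x+td$ the \emph{trimmed point}. Computing it requires neither $\delta$ nor any further evaluation of $f$ or its gradient.

The step length in \eqref{eq:trim} is not new. It is the short-step rule of conditional gradient methods \cite{DR70}, and related line searches along proximal directions appear in \cite{TY09,FT18,YPLO20}. Our use of it rests on part (ii) below.

\begin{lemma}[Trimming]\label{lem:trim}
Let $z\in\Prox^L_\Psi(x,g,\delta)$ and let $z'$ be its trimmed point.
\begin{enumerate}[(i)]
\item We have $M(z)\le L\delta$ and $\sqrt L\|z-x\|\le\sqrt{2(L\delta-M(z))}+\sqrt{2L\delta}$.
\item We have $z'\in\Prox^L_\Psi(x,g,\delta)$ and $M(z')\le-\frac L2\|z'-x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
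(i) Let $z^*$ minimize $M$. Since $M$ is $L$-strongly convex and $M(x)=0$,
\[
\frac L2\|z-z^*\|^2\le L\delta\qquad\text{and}\qquad\frac L2\|x-z^*\|^2\le-M(z^*)\le L\delta-M(z).
\]
The triangle inequality gives the claim.

(ii) For $s\in[0,1]$, convexity of $\Psi$ gives $M(x+sd)\le sc+\frac L2s^2\|d\|^2$, with equality at $s=1$. The right side is minimized over $[0,1]$ at $s=t$. Hence $M(z')\le M(z)$, which proves the inclusion. If $t=0$, the inequality is trivial. If $t>0$, then $c\le-tL\|d\|^2$, so $M(z')\le-\frac L2t^2\|d\|^2$.
\end{proof}

\section{The Inexact Cyclic Block Proximal Gradient Method}\label{sec:upper}

Let $U_i$ embed $\R^{n_i}$ as the $i$th block of $\R^n$, and write $\nabla_if=U_i^T\nabla f$. We assume that $f:\R^n\to\R$ is convex and differentiable, and that there are positive constants $L_1,\ldots,L_p,L_f$ such that
\begin{align}
f(x+U_it)&\le f(x)+\ip{\nabla_if(x)}{t}+\frac{L_i}2\|t\|^2&&(x\in\R^n,\ t\in\R^{n_i}),\label{eq:block}\\
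f(x+t)&\le f(x)+\ip{\nabla f(x)}{t}+\frac{L_f}2\|t\|^2&&(x,t\in\R^n).\label{eq:global}
\end{align}
Let $L_{\min}$ and $L_{\max}$ be the smallest and largest $L_i$. By \eqref{eq:block} and Jensen's inequality, \eqref{eq:global} always holds with the constant $pL_{\max}$. Since $L_f$ may also be enlarged, we can assume that
\[
\kappa:=L_f/L_{\max}\in[1,p].
\]
Finally, we assume that the set $X^*$ of minimizers of $F$ is nonempty and that, for some $R>0$,
\begin{equation}\label{eq:radius}
\dist(x,X^*)\le R\quad\text{whenever }F(x)\le F(x^0).
\end{equation}

\begin{algorithm}[H]
\caption{I-CBPG \cite{MGH22} and Trimmed I-CBPG}\label{alg}
\KwData{$x^0\in\dom F$ and tolerances $\delta_1,\delta_2,\ldots\ge0$}
\For{$k=1,2,\ldots$}{
$y^0:=x^{k-1}$\;
\For{$i=1,\ldots,p$}{
Obtain $z\in\Prox^{L_i}_{\Psi_i}\big(x_i^{k-1},\nabla_if(y^{i-1}),\delta_k\big)$\;
In the trimmed method, replace $z$ by its trimmed point\;
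$y^i:=y^{i-1}+U_i(z-x_i^{k-1})$\;
}
$x^k:=y^p$\;
}
\end{algorithm}

A run is \emph{monotone} if $F(y^i)\le F(y^{i-1})$ at every step.\footnote{In \cite{MGH22}, the monotonic decrease condition is printed with $f$ in place of $F$, and $R$ is printed as a distance from $x^0$. The proofs there use monotonicity of $F$ and a distance bound at every iterate, so we state the assumptions in that form.} By Lemma \ref{lem:trim}(ii) and \eqref{eq:block}, every trimmed run is a monotone run of I-CBPG with the same tolerances.

Our bounds involve the constants
\[
\Lambda:=L_f\left(5+\frac1{2\pi}\ln\frac p\kappa\right),\qquad\gamma:=\frac{2\Lambda^2R^2}{L_{\min}},\qquad E(\delta):=\delta\sum_{i=1}^pL_i,
\]
and the two error floors
\begin{equation}\label{eq:floors}
b(\delta):=\max_{0\le\epsilon\le E(\delta)}\left\{R\sqrt{2L_{\max}\epsilon}+E(\delta)-\epsilon\right\},\qquad u(\delta):=b(\delta)+2\sqrt{\gamma E(\delta)}.
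\end{equation}
Both floors are nondecreasing in $\delta$. Explicitly, $b(\delta)=R\sqrt{2L_{\max}E(\delta)}$ if $2E(\delta)\le L_{\max}R^2$, and $b(\delta)=E(\delta)+L_{\max}R^2/2$ otherwise. Along a run we write
\[
A_k:=F(x^k)-F^*,\qquad E_k:=E(\delta_k),\qquad s_k:=\Big(\sum_{i=1}^pL_i\|x_i^k-x_i^{k-1}\|^2\Big)^{1/2}.
\]

As in \cite{BT13,MGH22}, we prove a sufficient decrease inequality, turn it into a recurrence for $A_k$, and then solve the recurrence.

\begin{lemma}[Sufficient Decrease]\label{lem:decrease}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item In any run of I-CBPG, if $s_k\ge\sqrt{2E_k}$, then $A_{k-1}-A_k\ge\frac12s_k\big(s_k-2\sqrt{2E_k}\big)$.
\item In any trimmed run, $A_{k-1}-A_k\ge\frac12s_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_i$ be the model for block $i$ in cycle $k$. By \eqref{eq:block}, $F(y^i)-F(y^{i-1})\le M_i(x_i^k)$. Hence $A_{k-1}-A_k\ge D:=-\sum_iM_i(x_i^k)$. Lemma \ref{lem:trim}(i) and the triangle inequality in $\R^p$ give
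\[
s_k\le\sqrt{2(E_k+D)}+\sqrt{2E_k}.
\]
Subtracting $\sqrt{2E_k}$ and squaring proves (i). Summing Lemma \ref{lem:trim}(ii) over the blocks proves (ii).
\end{proof}

Next we compare the gradients used during a cycle with the gradient at its end. The proof, given in the appendix, uses a maximal inequality of Rademacher--Menshov type.

\begin{lemma}[Gradient Drift]\label{lem:drift}
Let $y^0,d\in\R^n$ and $y^i=y^{i-1}+U_id_i$ for $1\le i\le p$. Define $r\in\R^n$ by $r_i:=\nabla_if(y^p)-\nabla_if(y^{i-1})-L_id_i$. Then $\|r\|\le\Lambda\|d\|$.
\end{lemma}

\begin{lemma}[Recurrence]\label{lem:recur}
Let $k\ge1$, and let $w=u$ for I-CBPG and $w=b$ for the trimmed method.
\begin{enumerate}[(i)]
\item If $\dist(x^k,X^*)\le tR$ with $t\ge1$, then $A_k\le t\big(\sqrt{\gamma/2}\,s_k+b(\delta_k)\big)$.
\item If $w(\delta_k)<A_k\le A_0$, then $(A_k-w(\delta_k))^2\le\gamma(A_{k-1}-A_k)$.
\end{enumerate}
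\end{lemma}

\begin{proof}
(i) Let $d=x^k-x^{k-1}$, and let $x^*$ be the point of $X^*$ nearest to $x^k$. Theorem \ref{thm:prox} gives $\delta_i'\in[0,\delta_k]$ and $v_i$ with $\|v_i\|^2\le2(\delta_k-\delta_i')$ such that
\[
\Psi_i(x_i^k)-\Psi_i(x_i^*)\le\ip{L_iv_i-L_id_i-\nabla_if(y^{i-1})}{x_i^k-x_i^*}+L_i\delta_i'.
\]
Put $\epsilon:=\sum_iL_i(\delta_k-\delta_i')\in[0,E_k]$, so that $\sum_i\|L_iv_i\|^2\le2L_{\max}\epsilon$. Sum the inequalities above and add $f(x^k)-f(x^*)\le\ip{\nabla f(x^k)}{x^k-x^*}$. With $r$ as in Lemma \ref{lem:drift}, we obtain
\[
A_k\le\sum_{i=1}^p\ip{r_i+L_iv_i}{x_i^k-x_i^*}+E_k-\epsilon\le tR\left(\Lambda\|d\|+\sqrt{2L_{\max}\epsilon}\right)+E_k-\epsilon.
\]
The claim follows from $\|d\|\le s_k/\sqrt{L_{\min}}$ and \eqref{eq:floors}.

(ii) By \eqref{eq:radius}, part (i) applies with $t=1$, so $s_k\ge\sqrt{2/\gamma}\,(A_k-b(\delta_k))$. For the trimmed method, Lemma \ref{lem:decrease}(ii) finishes the proof. For I-CBPG, the same inequality reads
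\[
s_k-2\sqrt{2E_k}\ge\sqrt{2/\gamma}\,(A_k-u(\delta_k))>0.
\]
Lemma \ref{lem:decrease}(i) then gives $A_{k-1}-A_k\ge\frac12(s_k-2\sqrt{2E_k})^2\ge(A_k-u(\delta_k))^2/\gamma$.
\end{proof}

The last ingredient is a standard estimate for sequences; see \cite[Chapter 11]{Beck17}.

\begin{lemma}\label{lem:sequence}
If $a_0,\ldots,a_m>0$ and $a_j^2\le\gamma(a_{j-1}-a_j)$ for $1\le j\le m$, then $a_m\le\max\{4\gamma/m,\,2^{-m/2}a_0\}$.
\end{lemma}

\begin{proof}
The sequence is decreasing. If $a_j\ge\gamma$, then $a_j\le a_{j-1}/2$. If $a_j<\gamma$, then
\[
\frac1{a_j}-\frac1{a_{j-1}}\ge\frac1{a_j}-\frac1{a_j+a_j^2/\gamma}=\frac1{\gamma+a_j}\ge\frac1{2\gamma}.
\]
One of the two cases occurs for at least $m/2$ indices.
\end{proof}

For a horizon $K$, let $\delta_{(1)}\le\cdots\le\delta_{(K)}$ be the tolerances $\delta_1,\ldots,\delta_K$ in increasing order.

\begin{theorem}[Convergence of I-CBPG: Arbitrary Tolerances]\label{thm:upper}
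Let $1\le m\le K$ and $\rho_m:=\max\{4\gamma/m,\,2^{-m/2}A_0\}$.
\begin{enumerate}[(i)]
\item Every monotone run of I-CBPG satisfies $F(x^K)-F^*\le u(\delta_{(m)})+\rho_m$.
\item Every trimmed run satisfies $F(x^K)-F^*\le b(\delta_{(m)})+\rho_m$.
\item If the tolerances are nonincreasing and $u(\delta_1)<A_0$, then the bound in (i) holds for every run of I-CBPG, monotone or not.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar w=u(\delta_{(m)})$ in (i) and (iii), and $\bar w=b(\delta_{(m)})$ in (ii). We may assume that $A_K>\bar w$.

For (i) and (ii), choose cycles $k_1<\cdots<k_m\le K$ whose tolerances are at most $\delta_{(m)}$. Put $k_0:=0$ and $a_j:=A_{k_j}-\bar w>0$. Lemma \ref{lem:recur}(ii) and monotonicity give
\[
a_j^2\le\gamma(A_{k_j-1}-A_{k_j})\le\gamma(a_{j-1}-a_j).
\]
By Lemma \ref{lem:sequence}, $A_K-\bar w\le a_m\le\rho_m$.

For (iii), we first show that $A_k\le A_0$ for all $k$. Suppose that $k$ is the first index with $t:=A_k/A_0>1$. Then $A_k>A_{k-1}$, so Lemma \ref{lem:decrease}(i) forces $s_k\le2\sqrt{2E_k}$. Let $x^*$ be the point of $X^*$ nearest to $x^k$. By convexity, $x^*+(x^k-x^*)/t$ has gap at most $A_0$, and $x^*$ is also its nearest point in $X^*$. Hence $\dist(x^k,X^*)\le tR$. Lemma \ref{lem:recur}(i) now gives $A_k\le tu(\delta_k)<tA_0=A_k$, a contradiction.

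The last $m$ cycles have tolerances at most $\delta_{(m)}$. Apply Lemma \ref{lem:recur}(ii) for $k=K,K-1,\ldots,K-m+1$ in turn. Each application shows that $A_{k-1}>A_k>\bar w$, which permits the next one. Thus $a_j:=A_{K-m+j}-\bar w$ satisfies the hypotheses of Lemma \ref{lem:sequence}, and $a_0\le A_0$.
\end{proof}

\begin{corollary}[Convergence of I-CBPG: Fixed and Decreasing Errors]\label{cor:upper}
Let $w=u$ for monotone runs of I-CBPG and $w=b$ for trimmed runs.
\begin{enumerate}[(i)]
\item If $\delta_k=\delta$ for all $k$, then $F(x^K)-F^*\le w(\delta)+\rho_K$.
\item If $\delta_k\le D/k^2$ for all $k$, then $F(x^K)-F^*\le w(4D/K^2)+\rho_{\lceil K/2\rceil}=\mathcal{O}(1/K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=K$ and $m=\lceil K/2\rceil$, respectively, in Theorem \ref{thm:upper}.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Fix $p\ge3$, $\kappa\in[1,p]$ and $R>0$, and write
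\[
\nu:=p/\kappa,\qquad\ell:=\kappa\ln(e\nu).
\]
An \emph{instance} is a problem \eqref{eq:problem}, with blocks of any dimension, together with a point $x^0$, such that \eqref{eq:block}--\eqref{eq:radius} hold with $L_1=\cdots=L_p=1$ and $L_f=\kappa$. We use two measures of the worst case.
\begin{itemize}
\item $\mathcal F(\delta)$ is the supremum of $\lim_kA_k$ over all instances and all monotone runs of I-CBPG with fixed tolerance $\delta$.
\item $W_K$ is the supremum of $A_K$ over all instances with $A_0\le R^2/2$ and all monotone runs of I-CBPG with given tolerances $\delta_1,\ldots,\delta_K$.
\end{itemize}
We define $\mathcal F^{\tr}(\delta)$ and $W_K^{\tr}$ in the same way for trimmed runs. The condition $A_0\le R^2/2$ follows from \eqref{eq:block} and \eqref{eq:radius} whenever all $\Psi_i$ vanish and the minimizer is unique. In all our examples, the inner solver's output for a block depends only on the current point and the tolerance, as required in \cite{MGH22}.

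We first construct an orbit on which every block step is a short reflection across the block minimizer. The objective stays constant along it. This orbit gives the error floor directly, and it also serves as a comparison sequence for arbitrary tolerances.

Take each block to be $\R^2=\C$, with inner product $\mathrm{Re}(x^*y)$ on $\C^p$. When $\Psi_j=0$, a step $d\in\C$ taken at block gradient $g\in\C$ meets the tolerance $\delta$ exactly when
\begin{equation}\label{eq:admissible}
|d+g|\le\sqrt{2\delta}.
\end{equation}
Let $q$ be an integer with $1\le q\le\min\{\nu,p-2\}$, and let $0<\mu\le1/2$. Using the orthonormal vectors $\phi_r:=p^{-1/2}(e^{2\pi\ii rj/p})_{j=1}^p$, $0\le r\le p-1$, define
\[
\Pi:=\sum_{r=1}^q\phi_r\phi_r^*,\qquad H:=\mu I+(1-\mu)\kappa\Pi,\qquad Q(x):=\tfrac12x^*Hx.
\]
Then $\mu I\preceq H\preceq\kappa I$, and every diagonal entry of $H$ equals $\lambda:=\mu+(1-\mu)q/\nu\in(0,1]$. The length of the reflections is controlled by
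\[
\sigma:=\frac\kappa p\sum_{r=1}^q\cot\frac{\pi r}p.
\]
Since $\cot(\pi-x)=-\cot x$, this sum is unchanged if $q$ is replaced by $q':=\min\{q,p-1-q\}\in[1,p/2)$. Write $h_m:=\sum_{r=1}^m1/r$. The bound $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$ gives
\begin{equation}\label{eq:sigma}
\sigma\ge\frac\kappa\pi\left(h_{q'}-\frac{2q'}p\right)\ge\frac\kappa\pi\max\left\{\frac{h_{q'}}3,\ h_{q'}-1\right\}>0.
\end{equation}
The second inequality uses $p\ge3$ if $q'=1$, and $h_{q'}\ge3/2$ otherwise.

We will often take $q=q_0:=\max\{1,\lfloor\nu/3\rfloor\}$. In that case $q'=q\le p/3$ and $h_q\ge\max\{1,\ln(\nu/3)\}\ge\frac14\ln(e\nu)$. Therefore
\begin{equation}\label{eq:sigma0}
\sigma\ge\frac{\kappa h_q}{3\pi}\ge\frac{\ell}{12\pi}\qquad\text{when }q=q_0.
\end{equation}

\begin{lemma}[Reflection Orbit]\label{lem:orbit}
There are unit vectors $z^0,z^1,\ldots\in\C^p$ with the following properties.
\begin{enumerate}[(i)]
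\item The vectors $z^t$ and $z^{t-1}$ differ only in the block $j\equiv t\pmod p$, and
\[
z_j^t-z_j^{t-1}=-\frac2\lambda(Hz^{t-1})_j,\qquad|z_j^t-z_j^{t-1}|\le\frac{2\mu}{(1-\mu)\sigma\sqrt p}.
\]
\item The values $\|\Pi z^t\|$ and $Q(z^t)$ do not depend on $t$, and $\|\Pi z^t\|^2\le4q\mu^2/\sigma^2$.
\item If $q=q_0$, then $|(Hz^t)_j|\le11\mu/\sqrt p$ for all $t$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the equation
\begin{equation}\label{eq:theta}
\mu\cot\pi\theta=(1-\mu)\frac\kappa p\sum_{r=1}^q\cot\frac{\pi(r-\theta)}p.
\end{equation}
On $[0,1/2]$, the right side is continuous and at least $(1-\mu)\sigma>0$. The left side decreases from $+\infty$ to $0$. So there is a root $\theta\in(0,1/2)$, and it satisfies
\begin{equation}\label{eq:sin}
\sin\pi\theta\le\tan\pi\theta\le\frac\mu{(1-\mu)\sigma}.
\end{equation}
Put $\xi_s:=p^{-1/2}e^{2\pi\ii\theta s/p}$ for $s\in\mathbb Z$. Let $z_j^t:=\xi_s$, where $s$ is the element of $\{t-p+1,\ldots,t\}$ congruent to $j$ modulo $p$. Each $z^t$ is a unit vector.

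(i) Only block $j\equiv t$ changes, from $\xi_{t-p}$ to $\xi_t$. The change has modulus $2p^{-1/2}\sin\pi\theta$, so \eqref{eq:sin} gives the stated bound. Let $\bar z:=(z^{t-1}+z^t)/2$, let $\alpha_r$ be the eigenvalue of $H$ on $\phi_r$, and put $\zeta_r:=e^{2\pi\ii(r-\theta)/p}$. With indices taken modulo $p$, we have $H_{j,j-l}=\frac1p\sum_r\alpha_re^{2\pi\ii rl/p}$. Thus
\[
(H\bar z)_j=\frac{\xi_t}p\sum_{r=0}^{p-1}\alpha_r\left[\frac{1+\zeta_r^p}2+\sum_{l=1}^{p-1}\zeta_r^l\right]=\frac{\xi_t(e^{-2\pi\ii\theta}-1)}{2\ii p}\sum_{r=0}^{p-1}\alpha_r\cot\frac{\pi(r-\theta)}p.
\]
The last sum vanishes by \eqref{eq:theta} and the identity $\sum_{r=0}^{p-1}\cot(\pi(r-\theta)/p)=-p\cot\pi\theta$. Hence $(Hz^{t-1})_j+\frac\lambda2(z_j^t-z_j^{t-1})=0$.

(ii) Summing a geometric series gives, for $1\le r\le q$,
\begin{equation}\label{eq:coeff}
|\phi_r^*z^t|=\frac{\sin\pi\theta}{p\sin(\pi(r-\theta)/p)}.
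\end{equation}
This does not depend on $t$, so neither do $\|\Pi z^t\|$ and $Q(z^t)$. The denominator is at least $p\sin(\pi/(2p))\ge1$, and the numerator is at most $2\mu/\sigma$.

(iii) Now $r\le p/3$, so the denominator in \eqref{eq:coeff} is at least $2(r-\theta)\ge r$. Hence $\sqrt p\,|(\Pi z^t)_j|\le h_q\sin\pi\theta$. By \eqref{eq:sin} and \eqref{eq:sigma0},
\[
\sqrt p\,|(Hz^t)_j|\le\mu+\frac{\kappa h_q\mu}\sigma\le(1+3\pi)\mu\le11\mu.\qedhere
\]
\end{proof}

\begin{theorem}[Worst Case of I-CBPG: Fixed Error]\label{thm:floor}
The error floors satisfy the following.
\begin{enumerate}[(i)]
\item For $0<2p\delta\le R^2$,
\[
\frac{\mathcal F(\delta)}{R\sqrt{2p\delta}}\le\frac\kappa\pi(\ln\nu+35).
\]
\item In the other direction,
\[
\liminf_{\delta\downarrow0}\frac{\mathcal F(\delta)}{R\sqrt{2p\delta}}\ge\frac{\kappa\ln(e\nu)}{24\pi}.
\]
If $\nu\ge16$, this lower limit is also at least $\frac\kappa\pi(\ln\nu-\ln\ln\nu-3)$.
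\item For every $\delta>0$, $\mathcal F^{\tr}(\delta)=b(\delta)$. In particular, $\mathcal F^{\tr}(\delta)=R\sqrt{2p\delta}$ when $2p\delta\le R^2$. No rule for choosing the step length $t$ in \eqref{eq:trim} has a smaller floor.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Corollary \ref{cor:upper}, $\mathcal F(\delta)\le u(\delta)=(1+2\Lambda)R\sqrt{2p\delta}$. Moreover, $1+2\Lambda\le11\kappa+\frac\kappa\pi\ln\nu$ and $11\pi<35$.

(ii) Fix $q$. We claim that the lower limit is at least $\sigma/(2-q/\nu)$. Let $\psi$ be the Huber function
\[
\psi(x):=\begin{cases}\frac{\sqrt\mu}2\|x\|^2,&\|x\|\le\sqrt\mu,\\ \mu\|x\|-\frac12\mu^{3/2},&\|x\|\ge\sqrt\mu.\end{cases}
\]
It is convex, and its gradient is $\sqrt\mu$-Lipschitz. Take all $\Psi_j=0$ and
\[
f(x):=\beta\left[\frac{(1-\mu)\kappa}2\|\Pi x\|^2+\psi(x)\right],\qquad\beta:=\frac1{1+\sqrt\mu}.
\]
Then \eqref{eq:block} and \eqref{eq:global} hold with constants $1$ and $\kappa$, and the unique minimizer is $0$.

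By Lemma \ref{lem:orbit}(ii), $f$ takes a constant value $a_\mu$ on the orbit, and
\[
\mu-\tfrac12\mu^{3/2}\le a_\mu/\beta\le\mu-\tfrac12\mu^{3/2}+C\mu^2,\qquad C:=2\kappa q/\sigma^2.
\]
Since $f(x)/\beta\ge\mu\|x\|-\frac12\mu^{3/2}$ everywhere, the level set $\{f\le a_\mu\}$ has radius at most $R_\mu:=1+C\mu$.

On the unit sphere, $\nabla f(x)=\beta Hx$. So each step $d$ of the orbit is taken at block gradient $g=-\beta\lambda d/2$, and
\[
|d+g|\le\frac{(2-\beta\lambda)\mu}{(1-\mu)\sigma\sqrt p}=:\sqrt{2\delta_\mu}.
\]
By \eqref{eq:admissible}, the orbit is a monotone run of I-CBPG with tolerance $\delta_\mu$. Its gap satisfies
\[
\frac{a_\mu}{R_\mu\sqrt{2p\delta_\mu}}\longrightarrow\frac\sigma{2-q/\nu}\qquad\text{as }\mu\downarrow0.
\]
Now replace $f$ by $s^2f(\cdot/s)$ and $z^t$ by $sz^t$, where $s:=R/R_\mu$. This preserves the smoothness constants and the ratio above. The radius becomes $R$ and the tolerance becomes $R^2\delta_\mu/R_\mu^2$. That tolerance is positive and continuous on $(0,1/2]$, and it tends to $0$ with $\mu$. Hence every small $\delta$ arises from some $\mu$, and $\mu\to0$ as $\delta\to0$. This proves the claim.

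Taking $q=q_0$ and using \eqref{eq:sigma0} gives the first bound. For $\nu\ge16$, put $\eta:=1/\ln\nu<1/2$ and $q:=\lfloor(1-\eta)\nu\rfloor$. Both $q+1$ and $p-q$ are at least $\eta\nu>5$. So $q$ is admissible, and $h_{q'}\ge\ln(q'+1)\ge\ln(\eta\nu)$. Also $2-q/\nu\le1+\eta+1/\nu\le1+2\eta$. By \eqref{eq:sigma},
\[
\frac\sigma{2-q/\nu}\ge\frac\kappa\pi(\ln\nu-\ln\ln\nu-1)(1-2\eta)\ge\frac\kappa\pi(\ln\nu-\ln\ln\nu-3).
\]

(iii) Corollary \ref{cor:upper} gives $\mathcal F^{\tr}(\delta)\le b(\delta)$. For the converse, use scalar blocks and $f=0$. Let $r:=R/\sqrt p$, and let $\Psi_i(x)=cx$ on $[0,r]$ and $+\infty$ elsewhere, where
\[
c:=\sqrt{2\delta}\ \text{ if }2\delta\le r^2,\qquad c:=\delta/r+r/2\ \text{ otherwise.}
\]
Start at $x^0=(r,\ldots,r)$, so that \eqref{eq:radius} holds. Each block model has minimum $-\max_{0\le s\le r}(cs-s^2/2)=-\delta$. The inner solver may therefore return the current block at every step. Then $d=0$, so the iterate never moves, whatever the step length. Its gap is $pcr=b(\delta)$.
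\end{proof}

We turn to arbitrary tolerances. Some cycles may now be too accurate to permit reflections. We will show that the iterates still stay close to the orbit, in the norm $\sqrt Q$, unless there are many such cycles.

\begin{theorem}[Worst Case of I-CBPG: Arbitrary Tolerances]\label{thm:all}
For every $K\ge1$ and all $\delta_1,\ldots,\delta_K\ge0$,
\begin{align*}
W_K&\asymp\min\left\{R^2,\ \min_{1\le m\le K}\left[\frac{\ell^2R^2}m+\ell R\sqrt{p\delta_{(m)}}\right]\right\},\\
W_K^{\tr}&\asymp\min\left\{R^2,\ \min_{1\le m\le K}\left[\frac{\ell^2R^2}m+R\sqrt{p\delta_{(m)}}\right]\right\}.
\end{align*}
Here $\asymp$ means that the ratio of the two sides lies between two positive universal constants. The lower bounds hold already for convex quadratic $f$, with all $\Psi_i=0$ and blocks of dimension two.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We have $A_K\le A_0\le R^2/2$ and $\ell\ge1$. This settles every $m$ with $2p\delta_{(m)}>R^2$. For the other $m$, apply Theorem \ref{thm:upper}. Here $b(\delta_{(m)})=R\sqrt{2p\delta_{(m)}}$, $u(\delta_{(m)})=(1+2\Lambda)b(\delta_{(m)})$ and $\Lambda\le5\ell$. Also $\rho_m=4\gamma/m$, because $A_0\le\gamma$.

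\emph{The instance.} We prove the two lower bounds together. Take $q=q_0$, and let $\omega:=\sigma$ for I-CBPG and $\omega:=1$ for the trimmed method. Define
\[
\Phi:=\min\left\{R^2,\ \min_m\left[\frac{\sigma^2R^2}m+\omega R\sqrt{p\delta_{(m)}}\right]\right\},\qquad\mu:=\frac\Phi{72R^2},\qquad\tau:=\frac{64\mu^2R^2}{\omega^2p}.
\]
By \eqref{eq:sigma0}, it suffices to find a run with $A_K\ge\Phi/576=\mu R^2/8$.

Let $F=Q$. Scale the orbit of Lemma \ref{lem:orbit} by the factor $c>0$ for which $Q(cz^t)=\mu R^2/2$, and start at $x^0=cz^0$. Since $H\succeq\mu I$, we have $c\le R$, and \eqref{eq:radius} holds. Also $A_0\le R^2/2$. Each step of the scaled orbit has length at most
\[
\epsilon:=\frac{4\mu R}{\sigma\sqrt p}.
\]
Call cycle $k\le K$ \emph{accurate} if $\delta_k<\tau$, and let $N$ be the number of accurate cycles. If $N\ge1$, then $\delta_{(N)}<\tau$, so $72\mu R^2=\Phi\le\sigma^2R^2/N+8\mu R^2$. In all cases, therefore,
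\begin{equation}\label{eq:count}
N\le\frac{\sigma^2}{64\mu}.
\end{equation}

\emph{The inner solver.} Let $g$ be the current block gradient. In accurate cycles, the solver takes the exact step $-g$. In the other cycles it takes the step $-\chi(g)$, where
\[
\chi(g):=\begin{cases}g+P\big((2/\lambda-1)g\big)&\text{for I-CBPG,}\\ g-P(g)&\text{for the trimmed method,}\end{cases}
\]
and $P$ is the projection onto the disc of radius $\sqrt{2\tau}$ about $0$. These steps satisfy \eqref{eq:admissible}. In the trimmed case, every step $d$ satisfies $\ip gd\le-|d|^2$, so trimming leaves it unchanged.

Both $P$ and $I-P$ are $1$-Lipschitz gradients of convex functions. So in either case $\chi$ is a $(2/\lambda)$-Lipschitz gradient of a convex function, and it is cocoercive:
\begin{equation}\label{eq:coco}
-\ip{g-g'}{\chi(g)-\chi(g')}+\frac\lambda2|\chi(g)-\chi(g')|^2\le0.
\end{equation}
If two points $x,x'$ with block gradients $g,g'$ are both updated by $\chi$, then the left side of \eqref{eq:coco} is the change in $Q(x-x')$. Taking $x'=0$ shows that these steps do not increase $F$. Exact steps do not increase it either, so the run is monotone.

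\emph{The comparison point.} Alongside the current iterate $x$, we move a second point $x'$, which also starts at $x^0$. In accurate cycles, $x'$ advances along the scaled orbit. In the other cycles it is updated by $\chi$. Let $g'$ be its block gradient in such a cycle. There are two cases.
\begin{itemize}
\item For I-CBPG, $(2/\lambda-1)|g'|\le\epsilon\le\sqrt{2\tau}$ by Lemma \ref{lem:orbit}(i). Hence $\chi(g')=2g'/\lambda$, and $x'$ continues along the orbit.
\item For the trimmed method, $|g'|\le11\mu R/\sqrt p\le\sqrt{2\tau}$ by Lemma \ref{lem:orbit}(iii). Hence $\chi(g')=0$, and $x'$ rests for the whole cycle.
\end{itemize}
By induction, each cycle ends with $x'=cz^t$ for some multiple $t$ of $p$. In particular, $Q(x')=\mu R^2/2$.

By \eqref{eq:coco}, $Q(x-x')$ can increase only in accurate cycles. Consider a step of such a cycle, in which $x$ moves by $-g$ and $x'$ moves by $d'=-2g'/\lambda$. Put $G:=g-g'$ and $v:=g'+d'$, so that $|v|=(1-\lambda/2)|d'|\le\epsilon$. The active block of $x-x'$ moves by $-(G+v)$. Since $\lambda\le1$, the change in $Q(x-x')$ is
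\[
-\ip G{G+v}+\frac\lambda2|G+v|^2\le\frac12|v|^2-\frac12|G|^2\le\frac{\epsilon^2}2.
\]
There are $Np$ such steps. By \eqref{eq:count}, after $K$ cycles,
\[
Q(x^K-x')\le\frac{Np\epsilon^2}2=\frac{8N\mu^2R^2}{\sigma^2}\le\frac{\mu R^2}8.
\]
The triangle inequality for $\sqrt Q$ gives $\sqrt{A_K}\ge\sqrt{\mu R^2/2}-\sqrt{\mu R^2/8}=\sqrt{\mu R^2/8}$.
\end{proof}

\begin{corollary}[Necessary and Sufficient Tolerances]\label{cor:iff}
Fix a sequence $\{\delta_k\}_{k\ge1}$ and $0<\alpha\le1$. The following statements hold for $W_K$, and also for $W_K^{\tr}$.
\begin{enumerate}[(i)]
\item $W_K\to0$ if and only if $\liminf_k\delta_k=0$.
\item $W_K=\mathcal{O}(K^{-\alpha})$ if and only if there are $c,C>0$ such that, for all large $K$, at least $cK^\alpha$ of the tolerances $\delta_1,\ldots,\delta_K$ are at most $CK^{-2\alpha}$.
\item If the sequence is nonincreasing, then $W_K=\mathcal{O}(K^{-\alpha})$ if and only if $\delta_k=\mathcal{O}(k^{-2\alpha})$.
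\end{enumerate}
\end{corollary}

\begin{proof}
With $p$, $\kappa$ and $R$ fixed, Theorem \ref{thm:all} shows that both worst cases are within constant factors of $\min\{1,\min_m[1/m+\sqrt{\delta_{(m)}}]\}$. This tends to zero exactly when, for every $\epsilon>0$, infinitely many tolerances lie below $\epsilon$. That proves (i). It is $\mathcal{O}(K^{-\alpha})$ exactly when some choice $m=m(K)$ makes both $1/m$ and $\sqrt{\delta_{(m)}}$ of order $\mathcal{O}(K^{-\alpha})$. That proves (ii). For (iii), necessity follows from $\delta_K\le\delta_{(m)}$, and sufficiency follows by counting the last $\lceil K/2\rceil$ cycles.
\end{proof}

\section{Conclusion}

In the worst case, the error floor of I-CBPG exceeds the unavoidable level $R\sqrt{2p\delta}$ by a factor of order $\kappa\ln(ep/\kappa)$. The cause is overshooting, which monotonic decrease does not exclude and which trimming removes. For both methods, the worst-case gap is determined up to constants by the sorted list of tolerances.

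The upper bounds allow arbitrary block constants. The lower bounds assume equal block constants and $p\ge3$, and they use an inner solver that exploits its tolerance, so a particular solver may do better. We have identified leading constants only for the error floors. Finding them for finite horizons remains open.

\begin{thebibliography}{99}

\bibitem{ACN92} J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra and its Applications}, 170:117--135, 1992.

\bibitem{Beck17} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BT13} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization}, 23(4):2037--2060, 2013.

\bibitem{CLS06} S.~Chobanyan, S.~Levental, and H.~Salehi. On the constant in Me\'nshov--Rademacher inequality. \emph{Journal of Inequalities and Applications}, Article 68969, 2006.

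\bibitem{DR70} V.~F. Demyanov and A.~M. Rubinov. \emph{Approximate Methods in Optimization Problems}. American Elsevier, 1970.

\bibitem{FT18} K.~Fountoulakis and R.~Tappenden. A flexible coordinate descent method. arXiv:1507.03713, 2015.

\bibitem{HY13} X.~Hua and N.~Yamashita. An inexact coordinate descent method for the weighted $\ell_1$-regularized convex optimization problem. \emph{Pacific Journal of Optimization}, 9(4), 2013.

\bibitem{Maia26} L.~F. Maia. \emph{Block Decomposable Methods for Large-Scale Optimization Problems}. PhD thesis, Texas A\&M University, 2025. arXiv:2601.09010.

\bibitem{MGH22} L.~Maia, D.~H. Gutman, and R.~C. Hughes. The inexact cyclic block proximal gradient method and properties of inexact proximal maps. arXiv:2201.00896, January 2022.

\bibitem{Mor76} F.~M\'oricz. Moment inequalities and the strong laws of large numbers. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 35:299--314, 1976.

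\bibitem{Osw94} P.~Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing}, 52:245--255, 1994.

\bibitem{SLB11} M.~Schmidt, N.~Le Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{ST16} R.~Shefi and M.~Teboulle. On the rate of convergence of the proximal alternating linearized minimization algorithm for convex problems. \emph{EURO Journal on Computational Optimization}, 4(1):27--46, 2016.

\bibitem{SH15} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{SY21} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185:487--520, 2021.

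\bibitem{TRG16} R.~Tappenden, P.~Richt\'arik, and J.~Gondzio. Inexact coordinate descent: complexity and preconditioning. \emph{Journal of Optimization Theory and Applications}, 170(1):144--176, 2016.

\bibitem{TY09} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth separable minimization. \emph{Mathematical Programming}, 117:387--423, 2009.

\bibitem{YPLO20} Y.~Yang, M.~Pesavento, Z.-Q. Luo, and B.~Ottersten. Inexact block coordinate descent algorithms for nonsmooth nonconvex optimization. arXiv:1905.04211, 2019.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:drift}}

The following is a form of the Rademacher--Menshov inequality; see \cite{CLS06} for background and \cite{Mor76} for versions that assume only bounds on increments. Theorem \ref{thm:floor} needs the leading constant $1/\pi$, which is also the constant for triangular truncation \cite{ACN92}, so we include a proof.

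\begin{lemma}\label{lem:RM}
Let $\beta_1,\ldots,\beta_q\ge0$, and let $Y_0,\ldots,Y_q\in\R^n$ satisfy $\|Y_t-Y_s\|^2\le\sum_{s<j\le t}\beta_j$ for all $s<t$. Let $P_1,\ldots,P_q$ be orthogonal projections with mutually orthogonal ranges. Then
\[
\Big(\sum_{j=1}^q\|P_j(Y_j-Y_q)\|^2\Big)^{1/2}\le\left(\frac{\ln q}\pi+4\right)\Big(\sum_{j=1}^q\beta_j\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\sum_j\beta_j=1$. Put $N:=2q$. Define an $N$-periodic sequence by $Z_j:=Y_j-Y_q$ and $Z_{q+j}:=(j/q)Z_0$ for $0\le j\le q$. Every $Z_j$ has norm at most $1$. Set
\[
V_l:=\sum_{s=0}^{N-1}\|Z_{s+l}-Z_s\|^2,
\]
so that $V_l=V_{N-l}$.

We first bound $V_l$ for $1\le l\le q$. View the indices as a cycle in which edge $j$ joins $j-1$ to $j$. An arc of $l$ edges meets each of the halves $\{1,\ldots,q\}$ and $\{q+1,\ldots,2q\}$ in a set of consecutive edges. Hence
\[
\|Z_{s+l}-Z_s\|\le\sqrt{b_s}+n_s/q,
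\]
where $b_s$ is the sum of $\beta_j$ over the arc's edges in the first half, and $n_s\le l$ is its number of edges in the second half. Each edge lies in $l$ arcs, so $\sum_sb_s=l$ and $\sum_sn_s^2\le l\sum_sn_s=l^2q$. The triangle inequality gives
\begin{equation}\label{eq:V}
V_l\le l\left(1+\sqrt{l/q}\right)^2\le4l.
\end{equation}

Now expand $Z_j=\sum_{r=0}^{N-1}\hat Z_re^{2\pi\ii rj/N}$. Parseval's identity gives $V_l=4N\sum_r\sin^2(\pi rl/N)\|\hat Z_r\|^2$. For $1\le r\le N-1$, it also gives
\[
\sum_{l=1}^{N-1}\frac{\sin^2(\pi rl/N)}{\sin^2(\pi l/N)}=\sum_{l=1}^{N-1}\Big|\sum_{a=0}^{r-1}e^{2\pi\ii al/N}\Big|^2=r(N-r).
\]
Apply the Cauchy--Schwarz inequality with weights $r(N-r)$ to each $P_j(Z_j-\hat Z_0)$ and sum over $j$. Since $\sum_{r=1}^{N-1}\frac1{r(N-r)}=\frac{2h_{N-1}}N$ and $\sum_j\|P_j\hat Z_r\|^2\le\|\hat Z_r\|^2$, we obtain
\begin{align*}
\sum_{j=1}^q\|P_j(Z_j-\hat Z_0)\|^2&\le\frac{2h_{N-1}}N\sum_{r=1}^{N-1}r(N-r)\|\hat Z_r\|^2=\frac{h_{N-1}}{2N^2}\sum_{l=1}^{N-1}\frac{V_l}{\sin^2(\pi l/N)}\\
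&\le h_{N-1}\sum_{l=1}^qV_l\left(\frac1{\pi^2l^2}+\frac1{N^2}\right).
\end{align*}
The last step uses $V_l=V_{N-l}$ and the bound $\sin^{-2}x\le x^{-2}+1$ on $(0,\pi/2]$. By \eqref{eq:V}, $\sum_{l\le q}V_l/l^2\le h_q+5$ and $\sum_{l\le q}V_l\le N^2$. So the last expression is at most
\[
\frac{h_{N-1}(h_q+5+\pi^2)}{\pi^2}\le\frac{(\ln q+2)(\ln q+16)}{\pi^2}\le\frac{(\ln q+9)^2}{\pi^2}.
\]
Finally, $\sum_j\|P_j\hat Z_0\|^2\le\|\hat Z_0\|^2\le1$. The lemma follows from the triangle inequality and $9/\pi+1<4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We use two standard consequences of convexity and smoothness. First, cocoercivity of $\nabla f$ is equivalent to
\begin{equation}\label{eq:center}
\left\|\nabla f(x)-\nabla f(y)-\tfrac{L_f}2(x-y)\right\|\le\tfrac{L_f}2\|x-y\|.
\end{equation}
Second, the function $\varphi:=f-f(y)-\ip{\nabla f(y)}{\cdot-y}$ is nonnegative and satisfies \eqref{eq:block}. A block gradient step from $x$ shows that $\varphi(x)\ge\|\nabla_i\varphi(x)\|^2/(2L_i)$. Together with \eqref{eq:global}, this gives
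\begin{equation}\label{eq:cross}
\|\nabla_if(x)-\nabla_if(y)\|^2\le L_iL_f\|x-y\|^2.
\end{equation}

Split the blocks into $q:=\lceil p/\lceil\kappa\rceil\rceil\le2p/\kappa$ consecutive groups of at most $\lceil\kappa\rceil$ blocks each. Let $i_j$ be the last block of group $j$, let $i_0:=0$, and let $P_j$ project onto the coordinates of group $j$. For $i$ in group $j$, write $r_i=r_i'+r_i''+r_i'''$, where
\begin{align*}
r_i'&:=\nabla_if(y^i)-\nabla_if(y^{i-1})-L_id_i,\\
r_i''&:=\nabla_if(y^{i_j})-\nabla_if(y^i),\\
r_i'''&:=\nabla_if(y^p)-\nabla_if(y^{i_j}).
\end{align*}

Apply \eqref{eq:center} to the restriction of $f$ to block $i$, with $L_i$ in place of $L_f$. This gives $\|r_i'\|\le L_i\|d_i\|$, so $\|r'\|\le L_f\|d\|$.

In group $j$, at most $\lceil\kappa\rceil-1\le\kappa$ of the vectors $r_i''$ are nonzero. By \eqref{eq:cross}, each has squared norm at most $L_{\max}L_f\|P_jd\|^2$. Since $\kappa L_{\max}=L_f$, we get $\|r''\|\le L_f\|d\|$.

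For the third term, let $Y_j:=\nabla f(y^{i_j})-\frac{L_f}2y^{i_j}$. The vectors $P_jd$ are mutually orthogonal, so \eqref{eq:center} shows that Lemma \ref{lem:RM} applies with $\beta_j=L_f^2\|P_jd\|^2/4$. Because $P_j(y^p-y^{i_j})=0$, we have $P_jr'''=P_j(Y_q-Y_j)$. Hence $\|r'''\|\le\frac{L_f}2\left(\frac{\ln q}\pi+4\right)\|d\|$.

Adding the three bounds gives
\[
\|r\|\le L_f\left(4+\frac1{2\pi}\ln\frac{2p}\kappa\right)\|d\|\le\Lambda\|d\|.\qedhere
\]
\end{proof}

\end{document}
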